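# Limit Cuts on Rank-Modulated Degree Graphs from One Histogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian and Saligrama gave limits for the ratio cut (RCut) and the normalized cut (NCut) of a hyperplane on a nearest-neighbor graph whose degrees are modulated by density ranks. We give a short, self-contained proof. Probability is used once, to show that a fine histogram is consistent. The cut is then exactly the integral of a bounded step function, and dominated convergence gives its limit. The proof handles the empirical ranks and yields almost sure convergence for $\log n\ll k\ll n$ in every dimension. The RCut formula holds as originally stated. The NCut formula is false as printed, because its balancing term omits the modulation. We give a counterexample and prove the corrected formula.

## 1 Introduction

Spectral clustering favors balanced partitions and can therefore miss a density valley next to a small cluster. Qian and Saligrama [1] address this with the rank-modulated degree (RMD) graph, in which a point gets fewer neighbors where the estimated density is low. Their main result, Theorem 2 of [1] (see also [2]), describes the large-sample RCut and NCut of a hyperplane on this graph.

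Their argument computes the expected cut by integrating spherical caps against the law of a nearest-neighbor radius, and then invokes McDiarmid's inequality. It is an outline that refers to Maier, von Luxburg and Hein for details, and it uses the limiting ranks in place of the empirical ones. The ranks are analyzed separately, by sample splitting and three further concentration arguments.

**Our Contributions:**
We divide space into cells that are much smaller than a neighborhood but still hold many points. One binomial tail bound controls all the cell counts, and the rest is deterministic. The key observation is that, between two typical cells, *either every pair of points is a cut edge or no pair is*. The number of cut edges between the cells is thus a product of two cell counts, or zero.

We never need the expectation of the cut, its concentration, the law of a neighbor radius, or an error estimate for a boundary strip. The dependence between ranks and edges needs no treatment, since the sample is fixed throughout.

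The same argument gives more than was claimed. It uses no derivatives of the density, and it replaces $k\gg\sqrt n$ by $k\gg\log n$ in dimension one. It also covers all admissible hyperplanes on a single event of probability one.

**Related Work:**
For constant degrees the limit is due to Maier, von Luxburg and Hein [3,4]. The detailed treatment in [4] also gives rates, and assumes $k\gg\sqrt{n\log n}$ in dimension one. García Trillos [5] proves convergence of optimal cuts on $k$-NN graphs using $\infty$-transportation bounds, for $d\ge3$, or for $d=2$ with $k\gg(\log n)^{3/2}$.

Closest in method are Müller and Penrose [6], from whom we take the idea of controlling counts in cells smaller than the connection radius. They study optimal cuts on graphs with a deterministic bandwidth. They bound the kernel above and below on cells and apply the nonlocal perimeter limit of [7]. Related discretizations are used for $k$-NN Laplacians in [8]. We need neither transportation bounds nor the perimeter theorem, and we make no claims about rates or optimal cuts.

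Our other ingredients also have precedents. Encoding a graph by a step function is standard for graph limits [9], and rescaling the difference of two points is standard for nonlocal perimeters [7]. Nearest-neighbor ranks were studied in [10]. Lemma 2 is a form of the extended continuous mapping theorem, and Lemma 3 is a form of the consistency of nearest-neighbor density estimates [11]. We prove both.

Sections 2 and 3 define the cuts and the graph. Section 4 states the theorems, Section 5 gives the counterexample, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 RCut and NCut

Let $V=V_n$ consist of the first $n$ points of an i.i.d. sequence in $\mathbb R^d$ with law $\mu$, density $f$ and support $C$. A hyperplane $S$ splits $C$ into $C^\pm$ and $V$ into $V^\pm$, with points of $S$ assigned to either side.

For an unweighted directed graph on $V$, a *cut edge* is an edge from $V^+$ to $V^-$ or from $V^-$ to $V^+$. Let $cut_n(S)$ be the number of cut edges, and let $vol(V^\pm)$ be the sum of the out-degrees in $V^\pm$. Set

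$$
RCut_n(S)=\frac{cut_n(S)}{|V^+|}+\frac{cut_n(S)}{|V^-|},\qquad
NCut_n(S)=\frac{cut_n(S)}{vol(V^+)}+\frac{cut_n(S)}{vol(V^-)}. \tag{1}
$$

Cut and volume follow the conventions of [4], which are the ones behind the constants in Theorem 2 of [1]. A remark in the Appendix covers undirected graphs.

We write $C^\circ$ for the interior of $C$, $B(x,r)$ for a closed ball, and $\eta_d$ for the volume of the unit ball, with $\eta_0=1$. The notation $u_n\ll v_n$ means $u_n/v_n\to0$.

## 3 The RMD Graph

The construction of [1] has integer parameters $k=k_n$ and $l=l_n$, and a constant $\lambda\in(0,1]$. Let $D_j(x)$ be the distance from $x$ to its $j$-th nearest point in $V\setminus\{x\}$.

**(1) Rank Computation:**
Points are ranked by their mean distance to $l$ neighbors:

$$
T(x)=\frac1l\sum_{j=1}^l D_j(x),\qquad R(x)=\frac1n\sum_{v\in V}\mathbb I\{T(x)\le T(v)\}. \tag{2}
$$

**(2) Degree Modulation:**
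Each $v\in V$ sends an edge to each of its $k_\lambda(v)$ nearest neighbors, where

$$
k_\lambda(v)=k\bigl(\lambda+2(1-\lambda)R(v)\bigr), \tag{3}
$$

rounded up or down to an integer.

Throughout we take $\log n\ll l\ll n$. The theorem statements in [1] leave this baseline degree unspecified. Our range includes the choice $l=\sqrt n$ made there, and every other power $n^\alpha$ with $0<\alpha<1$.

## 4 Analysis

**Regularity conditions:** Of the hypotheses of [1], including those it imports from Maier et al., we keep only the following.

- **(A1)** $C$ is compact, $f=0$ outside $C$, $0<f_{\min}\le f\le f_{\max}$ on $C$, and $f$ is continuous on $C^\circ$.
- **(A2)** $\mu\{f=c\}=0$ for every $c$.
- **(A3)** $\partial C$ is Lebesgue null. There are $\gamma,r_0>0$ such that $B(x,r)\cap C$ has volume at least $\gamma r^d$ for all $x\in C$ and $r\le r_0$.

A hyperplane $S$ is *admissible* if $\mu(C^\pm)>0$ and $S\cap\partial C$ has zero $(d-1)$-dimensional measure. This too is among the imported hypotheses. When $d=1$, $S$ is a point, and integration over $S$ means evaluation at that point.

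Define

$$
p(y)=\mu\{x:f(x)\le f(y)\},\qquad \rho=\lambda+2(1-\lambda)p,\qquad \nu(A)=\int_A\rho f\,dx .
$$

We begin with the ranks. Allowing the evaluation point to move lets us apply the result to vertices approaching $S$.

**Theorem 1.** *Assume (A1)–(A3). Almost surely, $R(y_n)\to p(y)$ for every $y\in C^\circ$ and every sequence $y_n\to y$.*

The proof has two steps:

1. After rescaling, $T$ converges to a strictly decreasing function of $f$.
2. The indicators in (2) therefore converge, and so does their average.

We now state the main theorem.

**Theorem 2.** *Assume (A1)–(A3), $d\ge1$ and $\log n\ll k\ll n$. Almost surely, for every $\lambda\in(0,1]$ and every admissible $S$,*

$$
\frac1k\sqrt[d]{\frac nk}\;RCut_n(S)\longrightarrow I(S)\left(\frac1{\mu(C^+)}+\frac1{\mu(C^-)}\right), \tag{4}
$$

$$
\sqrt[d]{\frac nk}\;NCut_n(S)\longrightarrow I(S)\left(\frac1{\nu(C^+)}+\frac1{\nu(C^-)}\right), \tag{5}
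$$

*where*

$$
I(S)=C_d\int_{S\cap C}f^{1-\frac1d}(s)\,\rho^{1+\frac1d}(s)\,ds,\qquad C_d=\frac{2\eta_{d-1}}{(d+1)\eta_d^{1+1/d}} .
$$

With $h=(k/n)^{1/d}$, the proof establishes the limits

$$
\frac{cut_n(S)}{nkh}\to I(S),\qquad \frac{|V^\pm|}{n}\to\mu(C^\pm),\qquad \frac{vol(V^\pm)}{nk}\to\nu(C^\pm). \tag{6}
$$

**Imbalanced Data and the Balancing Term:**
Eq. (4) is the RCut formula of [1]. In the NCut formula, [1,2] have $\mu$ where (5) has $\nu$. By (A2), $p$ is uniformly distributed under $\mu$, so $\nu$ is a probability measure. The two balancing terms therefore agree exactly when $\nu(C^+)$ equals $\mu(C^+)$ or $\mu(C^-)$.

If $\lambda<1$ and the smaller cluster has mean rank below $1/2$, modulation reduces its volume. NCut then penalizes the cut more heavily than the printed formula predicts.

## 5 Illustrative Example

Take $d=1$, $\lambda=1/2$ and $f(x)=3/4+x/2$ on $[0,1]$, and let $S$ be the median. With $k=\lceil n^{3/4}\rceil$, the hypotheses of [1] hold.

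Since $f$ is increasing, $p$ is the distribution function of $\mu$ on $[0,1]$. Hence $\rho(S)=1$, $I(S)=C_1=1/4$, and the left half has

$$
\nu(C^-)=\int_0^{1/2}\left(\tfrac12+u\right)du=\tfrac38 .
$$

By (5), the rescaled NCut tends to $\frac14\left(\frac83+\frac85\right)=\frac{16}{15}$. The printed formula gives $\frac14(2+2)=1$, so the correction is necessary.

The example also shows why Theorem 1 concerns interior points. Only half of a small ball around $y=1$ lies in $C$, so the proof of Theorem 1 applies there with $f(1)/2=5/8$ in place of $f(1)$. Since $5/8<f_{\min}$, it gives $R(1)\to0$, whereas $p(1)=1$.

## 6 Conclusion

The limit cut of an RMD graph is a deterministic consequence of the consistency of one histogram. The same histogram gives the ranks, the neighbor radii and the balancing terms. It confirms the RCut limit of [1] under weaker hypotheses and supplies the degree weighting missing from the NCut limit.

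## Appendix: Proofs of Theorems

Put $b=\sqrt{\min(k,l)\log n}$, so that $\log n\ll b\ll\min(k,l)$. For Theorem 1 alone, take $k=l$. Tile $\mathbb R^d$ by half-open cubes, called *cells*, of side $a=(b/n)^{1/d}$. Note that $a\ll h\ll1$. Let $Q(x)$ be the cell containing $x$, and let $N(A)=|V\cap A|$.

Bernstein's inequality states that a binomial variable $Z$ satisfies $\mathbb P(|Z-\mathbb EZ|\ge t)\le2\exp(-t^2/(2\mathbb EZ+t))$ for $t>0$. Each $N(Q)$ is binomial with mean $n\mu(Q)\le f_{\max}b$, and only $O(n)$ cells meet $C$. Hence, for every $\epsilon>0$,

$$
\mathbb P\Bigl(\max_Q|N(Q)-n\mu(Q)|\ge\epsilon b\Bigr)\le O(n)\exp\left(-\frac{\epsilon^2b}{2f_{\max}+\epsilon}\right).
$$

This is summable because $b\gg\log n$. By Borel–Cantelli, almost surely

$$
\max_Q|N(Q)-n\mu(Q)|=o(b). \tag{7}
$$

**From now on we fix a sequence of distinct sample points in $C$ satisfying (7).** Almost every sample is of this kind, and the condition involves neither $S$ nor $\lambda$.

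Define the histogram $f_n(x)=N(Q(x))/b$. Since $n\mu(Q)/b$ is the mean of $f$ on $Q$, (7) and (A1) give

$$
\sup f_n=O(1),\qquad f_n(x_n)\to f(x)\quad\text{whenever }x_n\to x\notin\partial C. \tag{8}
$$

The proofs use three lemmas, given afterwards. Lemmas 2 and 3 follow directly from (7) and (8) and yield Theorem 1, which is then used in Lemma 1.

**Proof of Theorem 1:**
Let $x_n\to x\in C^\circ$. By Lemma 3(a),

$$
\Bigl(\frac nl\Bigr)^{1/d}T(x_n)=\int_0^1\Bigl(\frac nl\Bigr)^{1/d}D_{\lceil\theta l\rceil}(x_n)\,d\theta\longrightarrow\int_0^1\Bigl(\frac{\theta}{\eta_df(x)}\Bigr)^{1/d}d\theta . \tag{9}
$$

Dominated convergence applies because the integrand is at most its value at $\theta=1$, which converges.

The limit in (9) is strictly decreasing in $f(x)$. So if $y_n\to y\in C^\circ$ and $f(x)\ne f(y)$, then

$$
\mathbb I\{T(y_n)\le T(x_n)\}\to\mathbb I\{f(x)\le f(y)\}.
$$

By (A2) and (A3), this covers $\mu$-almost every $x$. Lemma 2 with $g_n(v)=\mathbb I\{T(y_n)\le T(v)\}$ gives $R(y_n)\to p(y)$. ∎

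**Proof of Theorem 2:**
The first limit in (6) is Lemma 1. The second is Lemma 2 with $g_n=\mathbb I_{C^\pm}$, since $\mu(S)=0$. The third is Lemma 2 with $g_n=\mathbb I_{C^\pm}\,k_\lambda/k$, whose limit is $\mathbb I_{C^\pm}\,\rho$ by Theorem 1. As $\nu(C^\pm)\ge\lambda\mu(C^\pm)>0$, we may substitute (6) into (1), which gives (4) and (5). ∎

**Lemma 1 (cut term).** *For every admissible $S$, $\;cut_n(S)/(nkh)\to I(S)$.*

*Proof.* For a vertex $u$, let $r_n(u)=D_{k_\lambda(u)}(u)/h$ be its rescaled neighbor radius. Theorem 1 and Lemma 3(a) show that, for vertices $u_n\to s\in C^\circ$,

$$
r_n(u_n)\to r(s):=\left(\frac{\rho(s)}{\eta_df(s)}\right)^{1/d}. \tag{10}
$$

Since $k_\lambda\le2k$, Lemma 3(b) gives a constant $L$ such that every edge has length at most $Lh$ for large $n$.

Let $c_n(x,y)$ be the number of cut edges from $Q(x)$ to $Q(y)$, divided by $b^2$. Cells have volume $b/n$, so $cut_n(S)=n^2\iint c_n(x,y)\,dx\,dy$. Let $e$ be a unit normal to $S$, and substitute

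$$
x=s+hte,\qquad y=x+hz\qquad(s\in S,\ t\in\mathbb R,\ z\in\mathbb R^d).
$$

The Jacobian is $h^{d+1}$, and $n^2h^{d+1}=nkh$. We obtain the exact identity

$$
\frac{cut_n(S)}{nkh}=\int_S\int_{\mathbb R^d}\int_{\mathbb R}c_n(x,y)\,dt\,dz\,ds. \tag{11}
$$

*Domination.* By (8), $c_n(x,y)\le f_n(x)f_n(y)=O(1)$. A cut edge starts in $C$, meets $S$ and has length at most $Lh$, and cells have diameter $o(h)$. So for large $n$ the integrand vanishes outside the bounded set where $|t|,\|z\|\le L+1$ and $\operatorname{dist}(s,C)\le1$.

*Pointwise limit.* If $s\notin C$, the integrand tends to $0$ by (8). The set $S\cap\partial C$ is null. Discarding another null set, fix $(s,t,z)$ with $s\in C^\circ$, $\|z\|\ne r(s)$ and $t(t+z\cdot e)\ne0$. Uniformly over vertices $u\in Q(x)$ and $v\in Q(y)$,

$$
\frac{u-s}{h}\to te,\qquad \frac{v-s}{h}\to te+z,\qquad r_n(u)\to r(s).
$$

The last limit is uniform because (10) holds along every sequence of vertices tending to $s$. Thus, for large $n$ and for all such pairs at once:

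- $(u,v)$ joins opposite sides of $S$ exactly when $t(t+z\cdot e)<0$;
- in that case, it is an edge exactly when $\|z\|<r(s)$.

So either all $b^2f_n(x)f_n(y)$ pairs are cut edges or none is. By (8),

$$
c_n(x,y)\to f(s)^2\;\mathbb I\{\|z\|<r(s)\}\;\mathbb I\{t(t+z\cdot e)<0\}.
$$

*Integration.* The last indicator confines $t$ to an interval of length $|z\cdot e|$. Slicing the ball perpendicular to $e$ gives

$$
\int_{\|z\|<r}|z\cdot e|\,dz=2\eta_{d-1}\int_0^r w\,(r^2-w^2)^{\frac{d-1}2}\,dw=\frac{2\eta_{d-1}}{d+1}\,r^{d+1}.
$$

By dominated convergence, (11) tends to

$$
\frac{2\eta_{d-1}}{d+1}\int_{S\cap C}f(s)^2\,r(s)^{d+1}\,ds=I(S).\qquad∎
$$

**Lemma 2 (averages).** *Let $g_n:V_n\to\mathbb R$ be uniformly bounded. Suppose that, for $\mu$-almost every $x$, $g_n(v_n)\to g(x)$ whenever $v_n\in V_n\cap Q(x)$ for all large $n$. Then*

$$
\frac1n\sum_{v\in V}g_n(v)\to\int_C gf\,dx .
$$

*Proof.* Let $\bar g_n(x)$ be the mean of $g_n$ over the vertices in $Q(x)$, or $0$ if there are none. The left side equals $\int\bar g_nf_n\,dx$. These integrands are uniformly bounded and supported in a fixed bounded set, and they tend to $0$ outside $C$.

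For almost every $x\in C$, (8) gives $f_n(x)\to f(x)>0$. So $Q(x)$ is eventually occupied. Applying the hypothesis to the vertices of $Q(x)$ where $g_n$ is largest and smallest gives $\bar g_n(x)\to g(x)$. Dominated convergence finishes the proof. ∎

**Lemma 3 (neighbor distances).** *Let $m=m_n$ be any integers with $b\ll m\ll n$. They may depend on the sample.*

*(a) If $x_n\to x\in C^\circ$, then $(n/m)^{1/d}D_m(x_n)\to(\eta_df(x))^{-1/d}$.*

*(b) $\sup_{x\in C}D_m(x)=O\bigl((m/n)^{1/d}\bigr)$.*

*Proof.* Fix $\tau>0$ and put $r=\tau(m/n)^{1/d}$, so that $a\ll r\ll1$. A ball of radius $r$ contains $O((r/a)^d)=O(m/b)$ whole cells, and on each of them $N$ and $n\mu$ differ by $o(b)$, uniformly by (7).

The other cells meeting the ball lie within $\sqrt d\,a$ of its boundary. There are $O((r/a)^{d-1})=o(m/b)$ of these, and on each of them both $N$ and $n\mu$ are $O(b)$. Removing the center changes the count by at most one. Hence, uniformly in $x$,

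$$
\frac1m N\bigl(B(x,r)\setminus\{x\}\bigr)=\frac nm\,\mu(B(x,r))+o(1). \tag{12}
$$

Now $D_m(x)\le r$ exactly when the left side is at least $1$.

For (a), the right side at $x_n$ tends to $\eta_df(x)\tau^d$. So eventually $D_m(x_n)\le r$ if $\tau>(\eta_df(x))^{-1/d}$, and eventually $D_m(x_n)>r$ if $\tau<(\eta_df(x))^{-1/d}$.

For (b), the right side is at least $\gamma f_{\min}\tau^d-o(1)$ on $C$ by (A3). Choose $\tau$ with $\gamma f_{\min}\tau^d=2$. ∎

**Remarks.** The proofs above are complete. They also cover the following variants.

1. *Limiting ranks.* The cut computation in [1] uses $p$ in place of $R$ in (3). Theorem 2 holds for that graph too, because $p$ is continuous on $C^\circ$ by (A1) and (A2), and this replaces Theorem 1.

2. *Undirected graphs.* Join two vertices when either selects the other, or alternatively when both do, and count each edge in both directions. Lemma 1 is unchanged, since $r_n(v)\to r(s)$ as well. For vertices $u_n\to x\in C^\circ$, (10) and the edge-length bound squeeze the neighborhood of $u_n$ between balls of radii $(r(x)\pm o(1))h$. By (12), its degree is $(\rho(x)+o(1))k$, and all degrees are $O(k)$. So Theorem 2 is unchanged. Counting each cut edge only once halves both limits. Similarly, symmetrizing the baseline $l$-NN graph changes $o(l)$ neighbors of $u_n$, all at distance $O((l/n)^{1/d})$. This preserves (9) along vertices, which is all that Theorem 2 uses.

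3. *Theorem 1 without (A3).* Almost every $x\in C$ is a Lebesgue point of $f$. At such a point, (7) gives $f_n(x)\to f(x)$, and the proof of Lemma 3(a) works for $x_n\in Q(x)$, since $\|x_n-x\|=o(r)$. This is all that the application of Lemma 2 requires, so Theorem 1 holds under (A1) and (A2) alone.
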